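# Optimal Query Bounds for Learning from Random Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant factor, how many equivalence queries are needed to learn a finite class when counterexamples are drawn from a known distribution. In this model, introduced by Angluin and Dohrn (2017), the answer was known to lie between the VC dimension and the Littlestone dimension $d$, whose ratio can be arbitrarily large.

We prove that, for every class and every distribution, the answer is the optimal total number of mistakes on an i.i.d. stream. Thus a deterministic proper learner that sees only counterexamples can match any randomized improper learner that sees every label. For the worst distribution, the answer is the transductive online mistake bound. In particular, it is always $\Omega(\sqrt d)$. This is tight even for the broader family of order-induced counterexample generators. By contrast, general symmetric generators force $\Omega(d)$ queries on every class (Braverman, Livni, Mansour, Moran and Nissim, 2026).

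## 1 Introduction

In learning from equivalence queries (Angluin, 1988), a learner proposes a hypothesis and is shown a point where it is wrong. This describes a system that hears from its users only when it fails. If the reported point is chosen maliciously, even singletons are hard to learn properly. Angluin and Dohrn (2017) therefore proposed drawing it from a data distribution, conditioned on the hypothesis being wrong.

A random counterexample is what one obtains by running the hypothesis on a stream of examples and discarding everything before its first error. The discarded examples could be valuable. Chase, Hanneke, Moran and Shafer (2025), henceforth CHMS, showed that in transductive online learning the information in *correctly predicted* labels can reduce the number of mistakes from $d$ to $O(\sqrt d)$. Those are the labels that a query learner never sees.

**Question 1.** *How much does a learner lose by seeing only its own errors?*

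A related problem is to find the combinatorial parameter that governs the model. Angluin and Dohrn showed that the VC dimension gives a lower bound and cannot give an upper bound. Chase and Freitag (2020) and Chase, Freitag and Reyzin (2024) showed that the Littlestone dimension gives an upper bound. These results leave the following open.

**Question 2.** *Which parameter of a class characterizes the number of random counterexamples needed to learn it? Is it the Littlestone dimension?*

Theorem 1 answers both questions. The loss is at most a constant factor. The parameter is the transductive mistake bound, which can be quadratically smaller than the Littlestone dimension.

### 1.1 Setting: *Counterexamples* vs. *Streams*

Let $\mathcal X$ and $\mathcal Y$ be finite sets, let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal H|\ge2$, and let $\mu$ be a distribution on $\mathcal X$ with full support. The learner knows $\mathcal H$ and $\mu$. An unknown target $c\in\mathcal H$ is fixed in advance.

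> **Game 1: Random counterexamples.** In round $i=1,2,\dots$:
>
> a. The learner submits a query $h_i\in\mathcal H$. If $h_i=c$, the game ends.
>
> b. Otherwise, $x_i$ is drawn from $\mu$ conditioned on $h_i(x_i)\ne c(x_i)$. The learner receives $x_i$ and $y_i=c(x_i)$.

Let $N$ be the number of counterexamples received, and define
$$Q(\mathcal H,\mu)=\inf_{\text{learner}}\ \max_{c\in\mathcal H}\ \mathbb E[N],\qquad Q(\mathcal H)=\sup_\mu Q(\mathcal H,\mu).$$
Learners may be randomized. An *improper* learner may also query functions outside $\mathcal H$.

> **Game 2: An i.i.d. stream.** At time $t=1,2,\dots$:
>
> a. The learner receives an independent point $z_t\sim\mu$ and predicts its label.
>
> b. The learner receives $c(z_t)$, whether or not the prediction was correct.

Let $M(L,c)$ be the expected total number of mistakes of a learner $L$ in Game 2, and let $M_{\rm iid}(\mathcal H,\mu)=\inf_L\max_cM(L,c)$.

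We use two further quantities. In *transductive* online learning, an adversary announces a finite sequence of points. It then labels them in order, consistently with $\mathcal H$, each after seeing the learner's prediction. The optimal mistake bound of a deterministic learner is $M_{\rm tr}(\mathcal H)$.

An *order-induced generator* (Braverman et al., 2026) is a known distribution over orderings of $\mathcal X$. For each query it draws a fresh ordering and returns the first point where the query is wrong. Define $Q_{\rm ord}(\mathcal H)$ like $Q(\mathcal H)$, with the supremum taken over these generators. Ordering $\mathcal X$ by first appearance in an i.i.d. stream shows that $Q(\mathcal H)\le Q_{\rm ord}(\mathcal H)$.

### 1.2 Main Result

For a binary class of Littlestone dimension $d$, the previous general bounds were
$$\Omega(\mathrm{VC}(\mathcal H))\le Q(\mathcal H)\le 2d .$$

**Theorem 1 (Main result).** *There is a universal constant $C$ for which the following hold.*

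1. *For every $\mathcal H$ and every $\mu$,*
$$M_{\rm iid}(\mathcal H,\mu)\le Q(\mathcal H,\mu)\le C\cdot M_{\rm iid}(\mathcal H,\mu).$$
*The lower bound also holds for improper learners. The upper bound is attained by a deterministic proper learner.*
2. *For every $\mathcal H$,*
$$\tfrac12M_{\rm tr}(\mathcal H)\le Q(\mathcal H)\le C\cdot M_{\rm tr}(\mathcal H).$$
3. *Every binary class of Littlestone dimension $d$ has $Q(\mathcal H)=\Omega(\sqrt d)$. For every $d\geq1$, some binary class of Littlestone dimension $d$ has $Q(\mathcal H)\le Q_{\rm ord}(\mathcal H)=O(\sqrt d)$.*

The main work is the upper bound in item 1. We prove it in a stronger form that holds separately for each target (Theorem 9). We do not optimize constants or claim computational efficiency.

### 1.3 Related Works

Angluin and Dohrn (2017) proved an upper bound of $\log_2|\mathcal H|$. Bhatia (2021) obtained $O(\log|\mathcal H|)$ for general label sets, by querying the hypothesis closest to a plurality vote. The bound $2d$ is from Chase and Freitag (2020) and Chase, Freitag and Reyzin (2024). Głuch and Urbanke (2021) studied approximate improper learning from random counterexamples under an unknown distribution.

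The closest work on queries is that of Braverman et al. (2026). They consider all *symmetric* generators, meaning those whose output law is unchanged when query and target are swapped. They show that the worst such generator costs $\Theta(d)$ queries for every class. Theorem 1 shows that their lower bound does not extend to random or order-induced counterexamples.

Prediction on i.i.d. streams was studied by Haussler, Littlestone and Warmuth (1994). On adversarial sequences, an online learner may ignore the examples it predicts correctly (Littlestone, 1988). That argument does not apply to a fixed distribution, because deleting those examples changes the law of the stream.

Ben-David, Kushilevitz and Mansour (1997) introduced $M_{\rm tr}$ and characterized it as the largest rank of the tree of labelings of a sequence. Item 2 is therefore a combinatorial characterization of $Q$.

Our starting point is CHMS. We adapt their strategy of extracting information from correctly predicted labels while splitting experts guess what is hidden. We also use their lower bound on $M_{\rm tr}$ and their sparse random class. Splitting experts appear as well in Auer and Long (1999) and Braverman et al. (2026). Our weight update is a variant of those of Littlestone and Warmuth (1994) and Herbster and Warmuth (1998). Kakade and Kalai (2005) used synthetic examples in a different reduction.

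## 2 Technical Overview

This section is informal. Complete proofs begin in Section 5.

### 2.1 Proof Ideas for the Lower Bound

A query learner can be run on a stream, where its next mistake is a random counterexample. If the masses of $\mu$ decrease rapidly, the points of the stream first appear in a prescribed order. Hence a distribution can imitate a transductive adversary.

### 2.2 Proof Ideas for the Upper Bound

Fix a stream learner $L$ that makes $M$ mistakes in expectation. We want to feed $L$ a stream while paying only for counterexamples.

#### 2.2.1 Regenerating the Correct Predictions

Suppose our query $h$ has error $\varepsilon$. About $1/\varepsilon$ correctly predicted examples precede each of its counterexamples. We can regenerate them by drawing points from $\mu$ and labeling them with $h$. With constant probability all these labels are right. So $k$ counterexamples yield a valid stream of length about $k/\varepsilon$ with probability $e^{-O(k)}$.

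#### 2.2.2 Splitting Experts

We cannot tell which regenerated streams are valid. We therefore create an expert for every outcome, weighted by its probability. The queries are chosen so that, on average, at least half of the weight errs on the counterexample. Experts that are much more accurate than the query rarely err, so their share grows geometrically. An initial weight of $e^{-O(k)}$ costs only $O(k)$ rounds.

Two obstacles remain. There may be far more than $M$ scales of error to cross, and the learner does not know $\varepsilon$.

#### 2.2.3 Skipping Quiet Scales

Over a range of scales where $L$ is unlikely to err, its own predictions can serve as labels. This crosses the whole range with no counterexamples. We do not know where the range ends, so we halt as soon as the hypothesis moves too much for the current scale. This stopping rule is in the spirit of Lepski (1990).

#### 2.2.4 Guessing the Scale

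No fixed prior gives constant weight to every possible scale, but one more counterexample does. A good expert for the guess $\varepsilon\approx2^{-s}$ lies within $O(2^{-s})$ of $h$ and usually disagrees with $h$ on the new counterexample. We discard experts that fail either test. The expected surviving mass at scales finer than the true one is a geometric series. Allocating weight from fine to coarse then leaves a constant share for the true scale.

### 2.3 Proof Ideas for Order-Induced Generators

In the class of CHMS, each hypothesis follows a path in a binary tree and has sparse random labels off the path. Our learner guesses where the target's path leaves the region likely to appear early in the ordering. This is a fractional version of their danger zone, and the guess costs $O(\sqrt d)$ bits. An expert with the right guess rarely errs, unless off-path ones appear or the query tends to agree with the target on a long prefix. Both possibilities soon leave only $2^{O(\sqrt d)}$ candidates.

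## 3 Directions for Future Work

1. Is $Q_{\rm ord}(\mathcal H)=O(M_{\rm tr}(\mathcal H))$ for every binary class?
2. Can an efficient stream learner be converted into an efficient improper query learner, with a constant-factor loss?
3. What is the best constant in item 1 of Theorem 1?

## 4 Organization

Section 5 contains definitions and tools. Items 1 and 2 of Theorem 1 follow from Theorem 5 (Section 6), Theorem 8 (Section 7) and Theorem 9 (Section 8). Item 3 follows from item 2, Theorem 2 and Theorem 15 (Section 9).

## 5 Preliminaries

### 5.1 Basic Notation

Let $\mathcal F=\mathcal Y^{\mathcal X}$. For $f,g\in\mathcal F$, let $\Delta(f,g)=\{x:f(x)\ne g(x)\}$ and $\operatorname{dist}(f,g)=\mu(\Delta(f,g))$. The *history before round $i$* consists of the queries and labeled counterexamples of rounds $1,\dots,i-1$.

### 5.2 Stream Learners

A stream learner $L$ uses its coins and the first $t-1$ labeled examples to choose $f_t\in\mathcal F$, and predicts $f_t(z_t)$. Thus $M(L,c)=\sum_{t\ge1}\mathbb E\operatorname{dist}(f_t,c)$. We extend $L$ arbitrarily to inputs that are inconsistent with $\mathcal H$.

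### 5.3 Littlestone Dimension

Consider a perfect binary tree whose internal nodes carry points, and in which the two edges leaving each internal node carry the labels $0$ and $1$. A binary class *shatters* the tree if the labeled points along every root-to-leaf path agree with some hypothesis. The *Littlestone dimension* is the largest number of points per path in a shattered tree. It is at most $\log_2|\mathcal H|$.

**Theorem 2 (CHMS).** *There is a constant $c_0>0$ such that every binary class of Littlestone dimension $d$ satisfies $M_{\rm tr}(\mathcal H)\ge c_0\sqrt d$.*

### 5.4 Weighted Experts

Fix $\delta=1/80$. Both of our learners maintain a distribution $w_i$ on $\mathcal F$, whose elements we call experts. After receiving $(x_i,y_i)$, the learner computes a *proposal* distribution $\nu_i$ on $\mathcal F$ from what it has seen, and sets
$$\ell_i=w_i\{g:g(x_i)\ne y_i\},\qquad w_{i+1}(g)=(1-\delta)\,w_i(g)\,\frac{1-\frac12\mathbf 1[g(x_i)\ne y_i]}{1-\ell_i/2}+\delta\,\nu_i(g).\tag{1}$$

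A rule for choosing queries is *fair* if, for every target $c$ and every possible history before round $i$,
$$\mathbb E\big[\mathbf 1[h_i\ne c]\,(\ell_i-\tfrac12)\mid\text{history}\big]\ge0 .$$

**Fact 3.**

- *(a) For random counterexamples, querying a minimizer of $\sum_gw_i(g)\operatorname{dist}(g,h)$ over $h\in\mathcal H$ is fair.*
- *(b) Every order-induced generator admits a fair randomized rule whose queries lie in $\mathcal H$ and agree with all previous labeled counterexamples.*

A *stage* is a random, possibly infinite, block of consecutive rounds such that the membership of round $i$ is determined by the history before round $i$. Stages are used only in the analysis and may depend on $c$.

**Lemma 4 (Tracking).** *Suppose the queries are fair, and fix $\Gamma\subseteq\mathcal F$. Consider a stage that starts in round $a$ with $w_a(\Gamma)>0$ and contains $T$ counterexamples. Let $\alpha_i=w_i\{g\in\Gamma:g(x_i)\ne y_i\}/w_i(\Gamma)$. Then*
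$$\frac9{40}\,\mathbb E[T]\le\mathbb E\Big[\ln\frac1{w_a(\Gamma)}\Big]+\mathbb E\Big[\sum_i\alpha_i\Big].$$
*The sum ranges over the counterexamples of the stage. All three quantities are taken to be zero if the stage is never reached.*

Both statements are proved in Appendix A.

## 6 Lower Bound

### 6.1 Statement

**Theorem 5.** *Every query learner, proper or not, satisfies $\max_c\mathbb E[N]\ge M_{\rm iid}(\mathcal H,\mu)\ge\frac12$. Moreover, $\sup_\mu M_{\rm iid}(\mathcal H,\mu)\ge\frac12M_{\rm tr}(\mathcal H)$.*

### 6.2 Analysis of the Adversary

The next claim is a form of the rank characterization of Ben-David et al. (1997).

**Claim 6.** *There are points $p_1,\dots,p_n$ and a random process that labels them in order, consistently with $\mathcal H$, as follows. Given the earlier labels, each label is either determined or chosen between two values by a fair coin. Every run tosses at least $M_{\rm tr}(\mathcal H)$ coins.*

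*Proof.* Choose a sequence on which the transductive game has value $M_{\rm tr}(\mathcal H)$. Let $v(t,V)$ be the value from position $t$ on, when $V$ is the set of consistent hypotheses. Writing $V_y=\{h\in V:h(p_t)=y\}$, we have $v(n+1,V)=0$ and
$$v(t,V)=\min_{\hat y}\ \max_{y:V_y\ne\varnothing}\big(\mathbf 1[\hat y\ne y]+v(t+1,V_y)\big).$$
If some feasible label has $v(t+1,V_y)\ge v(t,V)$, select it. Otherwise at least two feasible labels have $v(t+1,V_y)=v(t,V)-1$. Indeed, if not, predicting a label of largest value would guarantee at most $v(t,V)-1$ mistakes. Toss a coin between two such labels. The value decreases only at coin tosses, by one each time, and it ends at zero. ∎

### 6.3 Proof

*Proof of Theorem 5.* Given a query learner, predict on the stream with its current query until a mistake occurs, and return that example as the counterexample. The example has the law required in Game 1. So the number of mistakes is distributed as $N$.

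Next, draw the target uniformly from two distinct hypotheses. At the first stream point where they differ, any learner errs with probability at least $1/2$.

For the last assertion, run the process of Claim 6 and let $c$ be a hypothesis consistent with its labels. List $\mathcal X$ by first occurrence in $p_1,\dots,p_n$, followed by the remaining points. Give the $j$-th point of the list mass proportional to $\theta^j$, where $0<\theta<1$. With probability at least $(1-\theta)^{|\mathcal X|}$, the points first appear in the stream in the listed order.

Condition on such a stream, which is independent of $c$. A coin can be tossed at position $t$ only if $p_t$ is a first occurrence. The prediction at the first appearance of that point depends only on the learner's coins and the labels of $p_1,\dots,p_{t-1}$. Hence each toss causes a mistake with probability at least $1/2$. Letting $\theta\to0$ completes the proof. ∎

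**Remark 7 (The value of knowing $\mu$).** If $\mu$ is unknown and may depend on the target, the optimal number of counterexamples for a binary class, with improper queries, is $\Theta(d)$. The upper bound $d$ is due to Littlestone (1988).

For the lower bound, choose a uniformly random path in a shattered tree and a target consistent with it. Give the $j$-th point of the path mass proportional to $\theta^j$, and all other points mass proportional to $\theta^{d+1}$. As $\theta\to0$, the stream reveals the path in order, and each of its $d$ labels is a fresh fair coin. By Theorem 1, the largest possible benefit of knowing $\mu$ to an improper learner is therefore quadratic.

## 7 The Worst Distribution

Knowing the distribution is as good as knowing the future points. This principle also underlies random playout (Rakhlin, Shamir and Sridharan, 2012).

**Theorem 8.** *For every $\mu$, $M_{\rm iid}(\mathcal H,\mu)\le M_{\rm tr}(\mathcal H)$.*

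*Proof.* For a prior $\pi$ on $\mathcal H$, let $L_\pi$ repeat the known label on previously seen points. On a new point, it predicts a label of largest $\pi$-mass among the consistent hypotheses. It makes at most $|\mathcal X|$ mistakes on every target.

Let $c\sim\pi$ be independent of the stream. The points $z_{t+1},\dots,z_n$ are independent of $(c,z_1,\dots,z_t)$. So $L_\pi$ minimizes the probability of error at time $t$, even among rules that know all of $z_1,\dots,z_n$ in advance. Comparing with an optimal transductive learner and letting $n\to\infty$ gives
$$\sum_c\pi(c)M(L_\pi,c)\le M_{\rm tr}(\mathcal H).\tag{2}$$

Let $\mathcal U\subseteq\mathbb R^{\mathcal H}$ consist of the vectors that dominate $(M(L,c))_c$ for some $L$. This set is nonempty, and it is convex because learners can be mixed. Suppose $M_{\rm tr}(\mathcal H)<a<M_{\rm iid}(\mathcal H,\mu)$. Then $\mathcal U$ is disjoint from $\{u:u_c<a\text{ for all }c\}$. A separating hyperplane gives a prior $\pi$ with $\sum_c\pi(c)u_c\ge a$ for all $u\in\mathcal U$, contradicting (2). ∎

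## 8 Upper Bound

### 8.1 Statement

**Theorem 9.** *There is a universal constant $C_0$ as follows. For every $\mathcal H$, every $\mu$ and every stream learner $L$, there is a deterministic proper learner for Game 1 such that, for every target $c\in\mathcal H$,*
$$\mathbb E[N]\le C_0\,(1+M(L,c)).$$

Take $L$ within $1/2$ of optimal. Since $M_{\rm iid}\ge1/2$, this gives the upper bound in item 1 of Theorem 1 with $C=4C_0$.

### 8.2 Algorithm

Let $J$ be the least integer with $2^{-J}<\min_x\mu(x)$. For $m\ge0$, define a batch learner $A_m$ that takes $2^{m+1}$ labeled examples. It draws $t$ uniformly from $\{2^m,\dots,2^{m+1}-1\}$, runs $L$ with fresh coins on the first $t-1$ examples, and outputs $f_t$.

The two subroutines below are randomized. The main algorithm uses only their output *laws*, so it is deterministic.

> **Algorithm 1: Resample$(I,m)$.** The input $I=(i_1<\dots<i_k)$ lists past rounds.
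>
> Set $n=2^{m+1}$, $\rho=k/n$ and $r=1$. Start with an empty sample and repeat $n$ times:
>
> - With probability $\rho/(1+\rho)$, append $(x_{i_r},y_{i_r})$ and increase $r$ by one. If now $r>k$, abort and output a fixed function.
> - Otherwise, draw $z\sim\mu$ and append $(z,h_{i_r}(z))$.
>
> Output $A_m$ applied to the sample.

> **Algorithm 2: Polish$(h,s)$.** If $s<3$, output $h$. Otherwise set $g_{s-4}=h$, and for $m=s-3,\dots,J+6$:
>
> - Draw $2^{m+1}$ fresh points from $\mu$, label them by $g_{m-1}$, and apply $A_m$ to obtain $g_m$.
> - If $\operatorname{dist}(g_m,g_{m-1})>3\cdot2^{-m}$, halt and output $g_{m-1}$.
>
> If the loop finishes, output $g_{J+6}$.

> **Algorithm 3: The query learner.** Start with any distribution $w_1$. In round $i$:
>
> 1. Choose $h_i$ as in Fact 3(a), breaking ties by a fixed rule.
> 2. For each $s\in\{0,\dots,J-1\}$, let $P_s$ be the equal mixture of the output laws of two procedures:
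>    - Run Polish$(h_i,s)$.
>    - Draw integers $u,k\ge1$ with probability $2^{-u-k}$. Scan rounds $i-1,i-2,\dots,1$, selecting each independently with probability $\delta$, until a set $I$ of $k$ rounds is selected. Run Resample$(I,s+u)$. If the scan runs out of rounds, output $h_i$.
> 3. Query $h_i$. Unless the game ends, receive $(x_i,y_i)$.
> 4. Let $P'_s$ be the unnormalized restriction of $P_s$ to
> $$\{g:\ \operatorname{dist}(g,h_i)\le2^{1-s},\ \ g(x_i)\ne h_i(x_i)\}.$$
> Let $\sigma_s=\sum_{u\ge s}P'_u(\mathcal F)$ and $\xi=\sum_sP'_s/(1+\sigma_s)^2$.
> 5. Let $\nu_i$ be $\xi/2$, with all remaining probability placed on $h_i$. Update the weights by (1).

With $\sigma_J=0$, we have
$$\xi(\mathcal F)=\sum_s\frac{\sigma_s-\sigma_{s+1}}{(1+\sigma_s)^2}\le\sum_s\Big(\frac1{1+\sigma_{s+1}}-\frac1{1+\sigma_s}\Big)\le1 .$$
Thus $\nu_i$ is a distribution, and $\nu_i(h_i)\ge1/2$.

### 8.3 Analysis

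Fix a target $c$ with $M=M(L,c)<\infty$. Let $e_m$ be the expected number of mistakes of $L$ at times $2^m,\dots,2^{m+1}-1$. For an i.i.d. sample $S$ labeled by $c$,
$$\mathbb E\operatorname{dist}(A_m(S),c)=2^{-m}e_m,\qquad\sum_{m\ge0}e_m=M.\tag{3}$$

Let $B_j=\{g\in\mathcal F:\operatorname{dist}(g,c)\le2^{-j}\}$, so that $B_0=\mathcal F$ and $B_J=\{c\}$. The *scale* of $h\ne c$ is the integer $s\in\{0,\dots,J-1\}$ with $2^{-s-1}<\operatorname{dist}(h,c)\le2^{-s}$.

#### 8.3.1 Regenerated Streams

**Claim 10.** *Let $n=2^{m+1}$, let $\varepsilon>0$, and let $k\ge8n\varepsilon$ be an integer. Suppose $G\subseteq\mathcal F$ satisfies $\Pr[A_m(S)\in G]\ge7/8$ for an i.i.d. sample $S$ labeled by $c$. Condition on any history, and let $I$ consist of the next $k$ rounds with $0<\operatorname{dist}(h_i,c)\le\varepsilon$. With probability at least $1/2$, either fewer than $k$ such rounds occur, or the output law of Resample$(I,m)$ gives $G$ mass at least $e^{-k}/2$.*

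*Proof.* For $r\le k$, let $D_r=\Delta(h_{i_r},c)$ if the $r$-th such round $i_r$ exists, and let $D_r=\varnothing$ otherwise.

Given the entire execution of the game, define an *ideal* version of Resample. When its pointer is $r$, it does the following:

- With probability $\mu(D_r)$, it appends $x_{i_r}$ and advances the pointer.
- For each $z\notin D_r$, with probability $\mu(z)$, it appends $z$.

It labels every point by $c$, and aborts if the pointer exceeds $k$. The expected number of advances is at most $n\varepsilon\le k/8$, so it aborts with probability at most $1/8$.

Fix $\mathbf z\in\mathcal X^n$. Let $U(\mathbf z)$ be the probability, given the execution, that the ideal procedure produces $\mathbf z$ without aborting. Put $t_0=0$. Let $t_r$ be the first position $t>t_{r-1}$ with $z_t\in D_r$, or $\infty$ if there is none. Define
$$W_r=\frac{\mu(D_r)\,\mathbf 1[x_{i_r}=z_{t_r}]}{\mu(z_{t_r})}\ \text{ if }t_r<\infty,\qquad W_r=1\ \text{ otherwise.}$$
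To produce $\mathbf z$, the pointer must advance exactly at the finite positions $t_r$. Hence $U(\mathbf z)\le\mu^n(\mathbf z)\prod_{r\le k}W_r$.

If round $i_r$ exists, then $D_r$, $t_r$ and $W_1,\dots,W_{r-1}$ are determined by the history before it. Given that history, $x_{i_r}\sim\mu(\cdot\mid D_r)$, so $W_r$ has conditional mean $1$. If the round does not exist, then $W_r=1$. By the tower property,
$$\mathbb E\,U(\mathbf z)\le\mu^n(\mathbf z).$$

Consequently, the overall probability that the ideal procedure aborts or outputs a function outside $G$ is at most $1/8+1/8$. By Markov's inequality, with probability at least $1/2$ over the execution, the conditional probability of this failure is at most $1/2$.

Finally, suppose all $k$ rounds exist. We have $\rho=k/n\ge\mu(D_r)$, and $h_{i_r}$ agrees with $c$ outside $D_r$. So Resample performs each step of the ideal procedure, with the same label, with at least $1/(1+\rho)$ times its ideal probability. Over $n$ steps the factor is $(1+k/n)^{-n}\ge e^{-k}$. ∎

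#### 8.3.2 Quiet Scales

**Claim 11.** *Let $s\ge3$, $h\in B_s$ and $s\le b\le J+6$. If $\sum_{m=s-3}^be_m\le1/20$, then Polish$(h,s)$ outputs a member of $B_{b-2}$ with probability at least $1/2$.*

*Proof.* Draw all batches and coins in advance. Let $g^*_m$ be the output of $A_m$ when the $m$-th batch is labeled by $c$, and put $g^*_{s-4}=h$. For $s-3\le m\le b$, consider two bad events.

- The $m$-th batch meets $\Delta(g^*_{m-1},c)$. The batch is independent of $g^*_{m-1}$. So this has probability at most $2^{s-2}2^{-s}=1/4$ when $m=s-3$, and at most $4e_{m-1}$ otherwise, by (3).
- $\operatorname{dist}(g^*_m,c)>2^{-m}$. By (3), this has probability at most $e_m$.

Their total probability is at most $1/4+5/20=1/2$. If none occurs, induction shows that $g_m=g^*_m$ and $\operatorname{dist}(g_m,g_{m-1})\le2^{-m}+2^{1-m}$ for all $s-3\le m\le b$. Thus the procedure does not halt at any of these steps. Each later accepted step $m$ moves the hypothesis by at most $3\cdot2^{-m}$. The distance of the output from $c$ is therefore at most $2^{-b}+\sum_{m>b}3\cdot2^{-m}=2^{2-b}$. ∎

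#### 8.3.3 The Cost of Guessing the Scale

**Claim 12.** *Condition on the history before round $i$, and suppose $h_i\ne c$ has scale $s<j$. With probability at least $1/2$,*
$$\nu_i(B_j)\ge2^{-12}P_s(B_{j+4}).$$

*Proof.* Let $\varepsilon=\operatorname{dist}(h_i,c)$, so $\varepsilon>2^{-s-1}\ge2^{-j}$. Every $g\in B_{j+4}$ satisfies $\operatorname{dist}(g,h_i)\le2^{1-s}$ and $\Pr[g(x_i)\ne y_i]\le2^{-j-4}/\varepsilon\le1/16$. If $g(x_i)=y_i$, then $g(x_i)\ne h_i(x_i)$. By Markov's inequality,
$$P'_s(B_{j+4})\ge P_s(B_{j+4})/2$$
except with probability at most $1/8$.

A function within distance $2^{1-u}$ of $h_i$ disagrees with it at $x_i$ with probability at most $2^{1-u}/\varepsilon$. Since the laws $P_u$ do not depend on $x_i$,
$$\mathbb E[\sigma_s]\le\sum_{u\ge s}2^{1-u}/\varepsilon\le8 .$$
So $\sigma_s\le31$ except with probability at most $8/31$. With probability at least $1/2$ both bounds hold, and then $\nu_i(B_j)\ge\frac12\cdot\frac12P_s(B_{j+4})/32^2$. ∎

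#### 8.3.4 Levels

For $j\ge0$, let $m(j)$ be the least $m\ge j+8$ with $e_m\le2^{m-j-8}$. It exists because $e_m\le M$. By (3) and Markov's inequality,
$$\Pr[A_{m(j)}(S)\in B_{j+5}]\ge7/8.\tag{4}$$

Define levels $0=j_0<j_1<\dots<j_q=J$ as follows. Suppose $j=j_r<J$.

- Call $r$ *quiet* if $j\ge6$ and some $j'\in\{j+1,\dots,J\}$ satisfies $\sum_{m=j-6}^{j'+6}e_m\le1/20$. Let $j_{r+1}$ be the largest such $j'$, and put $k_r=0$.
- Otherwise call $r$ *busy*. Put $j_{r+1}=j+1$ and $k_r=2^{m(j)-j+7}$.

These numbers depend on $L$, $\mu$ and $c$, but not on the execution.

**Claim 13.** *We have $q\le7+300M$ and $\sum_{r<q}k_r\le2^{15}q+2^{17}M$.*

*Proof.* All but at most seven indices $r<q$ satisfy $j_r\ge6$ and $j_{r+1}<J$. For each of these, whether quiet or busy,
$$\sum_{m=j_r-6}^{j_{r+1}+7}e_m>1/20 .$$
A given $m$ appears in this sum only if the integer interval $[j_r,j_{r+1}-1]$ meets $[m-8,m+6]$. The former intervals are disjoint, so $m$ appears for at most $15$ indices $r$. Hence $(q-7)/20\le15M$.

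Let $r$ be busy and write $j=j_r$. If $m(j)=j+8$, then $k_r=2^{15}$. Otherwise, charge $r$ to $m=m(j)-1$. Then $k_r=2^{16}\cdot2^{m-j-8}$, and minimality of $m(j)$ gives $2^{m-j-8}<e_m$. For the indices charged to one $m$, the numbers $2^{m-j-8}$ are distinct powers of two below $e_m$. Their sum is at most $2e_m$. Summing over $m$ proves the second bound. ∎

#### 8.3.5 Stages

Partition the execution into consecutive stages $0,\dots,q$, with stage $0$ starting in round $1$. For $r<q$, stage $r$ ends with its first round $i$ for which
$$\nu_i(B_{j_{r+1}})\ge\exp(-10-7k_r-2\delta t),\tag{5}$$
where $t$ counts the rounds of the stage up to and including $i$. Stage $q$ lasts for the rest of the game. The game may end during any stage.

For $r<q$, call a round *near* for stage $r$ if $0<\operatorname{dist}(h_i,c)\le2^{3-j_r}$. Let $R_r$ be the number of near rounds in stage $r$, and put $R_q=0$.

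**Claim 14.** *For $r<q$, $\mathbb E[R_r]\le4(k_r+1)$.*

*Proof.* Write $j=j_r$, $j'=j_{r+1}$ and $k=k_r$. Starting at the beginning of the stage, divide the near rounds into consecutive groups of $k+1$. Say that a group *fails* if it is completed and the stage has still not ended. It suffices to show that each group fails with probability at most $3/4$, conditioned on the history before it.

Let $i$ be the last round of the group and let $s$ be the scale of $h_i$. Since the round is near, $s\ge j-3$. If $s\ge j'$, then $h_i\in B_{j'}$, and (5) follows from $\nu_i(h_i)\ge1/2$. It remains to handle $s<j'$.

**Case I: $r$ is quiet.** Here $s\ge3$ and $s-3\ge j-6$. Claim 11 with $b=j'+6$ gives $P_s(B_{j'+4})\ge1/4$. By Claim 12, with probability at least $1/2$ we have $\nu_i(B_{j'})\ge2^{-14}\ge e^{-10}$, which implies (5).

**Case II: $r$ is busy.** Let $I$ be the first $k$ rounds of the group. Apply Claim 10 with $m=m(j)$, $\varepsilon=2^{3-j}$ and $G=B_{j+5}=B_{j'+4}$. Its assumptions hold by (4) and because $k=8\cdot2^{m+1}\varepsilon$. With probability at least $1/2$, either $I$ is never completed or Resample$(I,m)$ gives $G$ mass at least $e^{-k}/2$.

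Suppose the latter holds and round $i$ is reached. This is determined by the history before round $i$. As $j-3\le s\le j$, the integer $u=m-s$ satisfies $1\le u\le k$. The scan selects exactly $I$ with probability at least $\delta^k(1-\delta)^t$. Therefore
$$P_s(G)\ge\tfrac12\cdot2^{-2k}\cdot\delta^k(1-\delta)^t\cdot\tfrac12e^{-k}\ge\tfrac14e^{-7k-2\delta t}.$$
By Claim 12, (5) now holds with conditional probability at least $1/2$. The group thus fails with probability at most $3/4$. ∎

### 8.4 Proof

*Proof of Theorem 9.* Let $T_r$ be the number of counterexamples in stage $r$, and let $a_r$ be its first round. Apply Lemma 4 with $\Gamma=B_{j_r}$.

If $r<q$ and a counterexample is drawn in a round that is not near, each $g\in\Gamma$ errs on it with conditional probability at most $1/8$. In stage $q$ we have $\Gamma=\{c\}$, which never errs. In both cases $\mathbb E\sum_i\alpha_i\le\mathbb E[T_r]/8+\mathbb E[R_r]$. Apply this to the stage truncated at a fixed round, rearrange using $9/40-1/8=1/10$, and remove the truncation by monotone convergence. We obtain
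$$\mathbb E[T_r]\le10\,\mathbb E\Big[\ln\frac1{w_{a_r}(B_{j_r})}\Big]+10\,\mathbb E[R_r].$$

For $r=0$ the logarithm vanishes. If stage $r+1$ is reached, then (1), (5) and $\ln(1/\delta)<5$ show that its logarithm is at most $15+7k_r+2\delta T_r$. Hence
$$\mathbb E[T_{r+1}]\le150+70k_r+\tfrac14\mathbb E[T_r]+10\,\mathbb E[R_{r+1}].$$
By induction and Claim 14, all these expectations are finite. Summing over the stages and using Claims 14 and 13,
$$\tfrac34\,\mathbb E[N]\le\sum_{r<q}(190+110k_r)=O(1+M).\qquad∎$$

## 9 Order-Induced Generators

### 9.1 Statement

**Theorem 15.** *For every $d\ge1$, there is a binary class of Littlestone dimension $d$ with $Q_{\rm ord}(\mathcal H)=O(\sqrt d)$.*

Braverman et al. also allow sequences that omit points, accepting the query when no disagreement is found. Completing such sequences to orderings can only prolong the game, so the theorem covers them as well.

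### 9.2 Hypothesis Class

We use the construction of CHMS, and prove the variant of their lemma that we need. Let $\mathcal X$ be the set of binary strings of length less than $d$, called nodes. Put
$$\kappa=\lceil\sqrt d\,\rceil,\qquad p=2^{-\kappa},\qquad K=4d\,2^\kappa,\qquad n_0=(d+1)K.$$

For $b\in\{0,1\}^d$, a node $x$ is *on-path* for $h_b$ if it is a prefix of $b$, and then $h_b(x)=b_{|x|+1}$. All other values are independent and equal $1$ with probability $p$. The class $\mathcal H=\{h_b\}$ has $2^d$ members and shatters the tree of nodes. So its Littlestone dimension is $d$.

**Lemma 16.** *With positive probability, both of the following hold.*

1. *Every labeling of $n_0$ distinct nodes agrees with fewer than $K$ hypotheses.*
2. *For any $3\kappa$ distinct nodes, fewer than $K$ hypotheses have all of them off-path and labeled $1$.*

*Proof.* Any $K$ hypotheses have at most $dK$ on-path nodes in total. If item 1 fails, then some $K$ hypotheses agree on $K$ nodes that are off-path for all of them. Agreement on one such node has probability $p^K+(1-p)^K\le(1-p)^{K-1}\le e^{-3d}$. A union bound gives failure probability at most $(2^{2d}e^{-3d})^K<1/2$.

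Since $K\ge3\kappa$ and $\kappa^2\ge d$, item 2 fails with probability at most $2^{dK}\,2^{3\kappa d}\,2^{-3\kappa^2K}\le2^{-dK}<1/2$. ∎

Fix a class with both properties.

### 9.3 Algorithm

Fix an order-induced generator. Let $Z$ be the random set of the first $\min\{n_0,|\mathcal X|\}$ points of its ordering.

A node $v$ is *dangerous* if the expected number of nodes of $Z$ having $v$ as a prefix exceeds $1/16$. There are at most $16n_0$ dangerous nodes of each length. Let $U$ consist of the empty string and all one-bit extensions of dangerous nodes, so $|U|\le1+32dn_0$. For $u\in U$, define $g_u(x)=u_{|x|+1}$ if $x$ is a proper prefix of $u$, and $g_u(x)=0$ otherwise.

For $h\in\mathcal H$, let
$$\mathcal N(h)=\{h'\in\mathcal H:\ \Pr[h\text{ and }h'\text{ agree on }Z]>1/16\}.$$
By Lemma 16(1), or trivially if $Z=\mathcal X$, fewer than $K$ hypotheses agree with $h$ on each outcome of $Z$. Hence $1\le|\mathcal N(h)|\le16K$.

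> **Algorithm 4.** Let $w_1$ be the law of $g_u$ for a uniform $u\in U$. Choose queries as in Fact 3(b). Update by (1), where $\nu_i$ is the equal mixture of the output laws of two procedures:
>
> - Output a uniform member of $\mathcal N(h_i)$.
> - Scan rounds $i,i-1,\dots,1$, selecting each independently with probability $\delta$, until $3\kappa$ are selected. Output a uniform hypothesis among those for which all the selected counterexamples are off-path and labeled $1$. If either step is impossible, output $h_i$.

### 9.4 Proof

*Proof of Theorem 15.* Let $c=h_b$ be the target. Let $u$ be the shortest prefix of $b$ that is not a dangerous node, so $u\in U$. The expert $g_u$ errs only on off-path nodes labeled $1$ and on nodes having $u$ as a prefix. All counterexamples are distinct, since each query agrees with the earlier ones.

The first stage starts in round $1$. It ends with the first round in which either $c\in\mathcal N(h_i)$, or the $3\kappa$-th counterexample that is off-path for $c$ and labeled $1$ is received. Let $T_1$ be its number of counterexamples.

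Condition on the history and on a query with $c\notin\mathcal N(h_i)$. For $x_i$ to have $u$ as a prefix, either $h_i$ and $c$ must agree on $Z$, or $Z$ must contain a node with prefix $u$. Each event has probability at most $1/16$. Thus, for $\Gamma=\{g_u\}$,
$$\mathbb E\sum_i\alpha_i\le1+3\kappa+\mathbb E[T_1]/8 .$$
Lemma 4, with truncation as in Section 8.4, gives
$$\mathbb E[T_1]\le10(\ln|U|+1+3\kappa)=O(\sqrt d).$$

The second stage is the rest of the game, with $T_2$ counterexamples. Suppose it is reached, and let $i$ be the last round of the first stage. If $c\in\mathcal N(h_i)$, then $\nu_i(c)\ge1/(32K)$. Otherwise, the scan selects exactly the $3\kappa$ off-path ones with probability at least $\delta^{3\kappa}(1-\delta)^{T_1}$. By Lemma 16(2), the procedure then outputs $c$ with probability at least $1/K$. In both cases,
$$w_{i+1}(c)\ge\frac{\delta^{3\kappa+1}(1-\delta)^{T_1}}{32K}.$$
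Lemma 4 with $\Gamma=\{c\}$ yields
$$\tfrac9{40}\,\mathbb E[T_2]\le(3\kappa+1)\ln80+\ln(32K)+2\delta\,\mathbb E[T_1]=O(\sqrt d).$$
Since $N=T_1+T_2$, the theorem follows. ∎

## Appendix A: Weighted Experts

The proof of Fact 3 applies the cancellation and minimax arguments of Braverman et al. (2026) to a weighted vote. See also Bhatia (2021) for part (a).

*Proof of Fact 3.* Write $\ell(x,y)=w_i\{g:g(x)\ne y\}$. If $h(x)\ne c(x)$, then $\ell(x,h(x))+\ell(x,c(x))\ge1$, so
$$\ell(x,c(x))-\tfrac12\ge\tfrac12\big(\ell(x,c(x))-\ell(x,h(x))\big).\tag{6}$$

(a) The query minimizes $\sum_x\mu(x)\ell(x,h(x))$ over $h\in\mathcal H$. Compare it with $c$ and cancel the points where they agree. This shows that the right side of (6) has nonnegative mean under $\mu$ conditioned on $\Delta(h_i,c)$.

(b) Let $V$ be the set of hypotheses consistent with the history. For distinct $h,c\in V$, let $\phi(h,c)$ be the mean of the right side of (6) when $x$ is their first disagreement in a random ordering. Put $\phi(c,c)=0$. The matrix $\phi$ is skew-symmetric, so its zero-sum game has value zero. Hence some distribution over $h\in V$ satisfies $\mathbb E\,\phi(h,c)\ge0$ for all $c\in V$. Drawing the query from it is fair, by (6). ∎

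*Proof of Lemma 4.* By (1), each round of the stage that produces a counterexample satisfies
$$\ln\frac{w_{i+1}(\Gamma)}{w_i(\Gamma)}\ge\ln(1-\delta)+\ln\Big(1-\frac{\alpha_i}2\Big)-\ln\Big(1-\frac{\ell_i}2\Big)\ge-2\delta-\alpha_i+\frac{\ell_i}2 .$$
Sum over those rounds with $i\le n$. The left side telescopes to at most $\ln(1/w_a(\Gamma))$.

Membership in the stage is determined before each round. So by fairness, the expected sum of the $\ell_i$ is at least half the expected number of summands. Since $1/4-2\delta=9/40$, the lemma holds for the stage truncated at round $n$. Monotone convergence as $n\to\infty$ completes the proof. ∎
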